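# LOCALLY ADAPTIVE VOLATILITY ESTIMATION WITHOUT A LOGARITHMIC FACTOR, AND THE PRICE OF FEEDBACK

Claude

*Autonomous unpublished manuscript*

The oracle inequality of Mercurio and Spokoiny for the current volatility loses a logarithmic factor, which later work on window selection has reduced to an iterated logarithm. We show that at most dates this factor can be removed altogether. We construct an estimate that uses only current and past returns. For every volatility process independent of the innovations, it is within an absolute constant of the best local window at all dates except an expected fraction $\alpha$. The same holds under arbitrary feedback from returns to volatility if the oracle accuracy ranges over a bounded number of unknown levels. At each single date, and for every process, the estimate keeps the iterated logarithm bound. A lower bound shows that the distinction between the two cases is necessary: for general predictable volatility, every estimate loses a factor of order $\sqrt{\log\log T}$ at nearly all of the first $T$ dates.

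*Key words and phrases.* Volatility, local homogeneity, oracle inequality, price of adaptation, predictable process.

**1. Introduction.** This paper asks how much accuracy is lost when the interval of time homogeneity of a volatility process has to be found from the data.

Mercurio and Spokoiny (2004) estimate the current volatility by an average over the longest recent interval that passes a family of two-sample tests. Their main result, Theorem 4.1, says that this estimate (LAVE) is as accurate as the average over any "good" interval, up to a factor proportional to the critical value $\lambda$. For an error probability $\alpha$ and an interval of length $m$, their bound requires $\lambda$ of order $\sqrt{\log(m/\alpha)}$. The volatility may be any predictable process bounded above and away from zero.

The method goes back to Lepski (1990); see also Lepski, Mammen and Spokoiny (1997). Spokoiny (2009) and Čížek, Härdle and Spokoiny (2009) developed likelihood versions for volatility models, and Delattre and Gaïffas (2011) treated martingale errors. Their bounds also contain logarithmic factors. The sharpest bound of this type known to us is Theorem 1 of Mazzetto and Upfal (2023), for independent observations, where the factor is $\sqrt{\log(\log(m)/\alpha)}$. Recent results on tracking a drifting parameter [Huang and Wang (2023), Baby et al. (2025), Gafni, Iyengar and Zeevi (2026)] likewise use thresholds that grow with the sample size.

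At a prescribed date some growth is unavoidable; compare Lepski (1990), Brown and Low (1996) and Proposition 5.2 below. For the integrated risk over smoothness classes it can be avoided [Cai (1999), Cai, Low and Zhao (2007)]. An integrated bound, however, does not compare the error at a date with the oracle accuracy at that same date.

Volatility is estimated anew every day, so it is natural to ask *at how many dates* the extra factor must be paid. The answer turns out to depend on whether the volatility reacts to past returns.

- Without such feedback, $\sqrt{\log(m/\alpha)}$ can be replaced by $\sqrt{\log(1/\alpha)}$, where $\alpha$ is now the error probability averaged over dates. No regularity of the volatility is assumed (Theorem 4.1).
- With arbitrary feedback, the same holds for any $1/\alpha$ levels of accuracy, which the procedure need not know (Theorem 4.2). A single level corresponds to the fixed "good" interval of Mercurio and Spokoiny.
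- With unrestricted feedback, the price is of exact order $\sqrt{\log\log T}$, even if one asks for success at only a small fixed fraction of the dates (Theorems 4.3 and 5.1).

One estimate attains all three upper bounds. To our knowledge, Theorems 4.1, 4.2 and 5.1 are new. The order in Theorem 4.3 is that of Mazzetto and Upfal, and its role is to show that this order survives our modification of the method.

Several ingredients are borrowed. Averaging an error probability over locations is familiar from confidence bands [Wahba (1983), Cai, Low and Ma (2014)]. Our homogeneity test compares a sum of thresholded statistics with its null expectation, as do the wavelet tests of Spokoiny (1996) and higher criticism [Donoho and Jin (2004)]. The lower bound hides a signal by subtracting its conditional mean, an idea known from insider trading models [Kyle (1985), Back (1992)].

Section 2 describes the model and Section 3 the procedure. Upper bounds are stated in Section 4 and lower bounds in Section 5. Section 6 concludes, and Section 7 contains the proofs.

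**2. Modeling volatility via log transformation.** The returns follow
$$R_t=\sigma_t\xi_t,\qquad t=1,2,\ldots,$$
where the $\xi_t$ are independent standard Gaussian variables and $\sigma_t>0$. We call the volatility *exogenous* if the process $(\sigma_t)$ is independent of $(\xi_t)$. This covers all deterministic sequences and stochastic volatility models without leverage. We call it *predictable* if $\sigma_t$ is a function of $R_1,\ldots,R_{t-1}$. An *arbitrary* volatility is any positive process on the same probability space.

Put
$$Y_t=\log|R_t|-\mathbf E\log|\xi_1|=f_t+\varepsilon_t,\qquad f_t=\log\sigma_t .$$
The target is $f_\tau$, so a small error is a small relative error in $\sigma_\tau$. The $\varepsilon_t$ are i.i.d. and centered. Since $\mathbf E|\xi_1|^h=2^{h/2}\pi^{-1/2}\Gamma((1+h)/2)$, the second derivative of $\log\mathbf Ee^{h\varepsilon_1}$ equals $\sum_{k\ge0}(2k+1+h)^{-2}$. This is less than 5 for $h\ge-1/2$. Hence
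$$\mathbf Ee^{h\varepsilon_1}\le e^{3h^2},\qquad |h|\le1/2. \tag{2.1}$$
The upper bounds use no other property of the law of $\varepsilon_1$.

**3. Adaptive estimation under local time homogeneity.** Fix $\alpha\in(0,1/2]$ and put $\beta=\alpha/600$. Let $L$ be the smallest power of two with $e^{-L}\le\beta^8$. Then $L\ge64$ and $L\asymp\log(1/\alpha)$. Unless stated otherwise, the lengths $l,m,n$ range over $\mathcal M=\{L,2L,4L,\ldots\}$, and time intervals consist of integers. Define
$$v_m=\sqrt{\frac Lm},\qquad L_m=L+2\log\Big(1+\log_2\frac mL\Big),\qquad w_m=\sqrt{\frac{L_m}m},\qquad h_m=\frac{4w_m}{\sqrt\beta}.$$
Directly from these definitions,
$$v_m\le w_m\le1,\qquad \frac{w_m}{\sqrt2}\le w_{2m}\le\frac34w_m,\qquad \sum_me^{-L_m}\le2e^{-L}. \tag{3.1}$$

3.1. *Local averages and the oracle.* Let $\tilde f_m(\tau)$, $\bar f_m(\tau)$ and $\bar\varepsilon_m(\tau)$ be the averages of $Y_t$, $f_t$ and $\varepsilon_t$ over $(\tau-m,\tau]$. The departure from homogeneity on this interval is
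$$\Delta_m(\tau)=\max_{\tau-m<t\le\tau}|f_t-f_\tau|.$$
For a fixed $m$, Lemma 7.1 gives $|\tilde f_m(\tau)-f_\tau|\le\Delta_m(\tau)+4v_m$ with probability at least $1-\alpha$. We therefore define the *oracle accuracy* at a date $\tau\ge L$ as
$$r_\tau=\min_{m\le\tau}\{\Delta_m(\tau)+v_m\}. \tag{3.2}$$
It contains no charge for the choice of $m$.

3.2. *Adaptive choice of the interval.* For $L<l\le t$, the two halves of $(t-l,t]$ are compared by the statistic
$$Z_l(t)=\frac{\tilde f_{l/2}(t)-\tilde f_l(t)}{v_l}=b_l(t)+\zeta_l(t),$$
where $b_l(t)$ is the contribution of $f$ and $\zeta_l(t)$ that of the noise.

If one large value of $Z_l$ is enough to reject an interval, the critical value has to grow with the number of tests. We keep the critical value fixed and expect it to be exceeded from time to time. What we test is whether the exceedances inside a candidate interval are larger, on average, than pure noise would produce. Put
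$$\chi(z)=(|z|-5)_+,\qquad \mu_l=\mathbf E\chi(\zeta_l(t)),\qquad F_{l,m}(\tau)=\frac1m\sum_{\tau-m<t\le\tau}\chi(Z_l(t)).$$
The constants $\mu_l$ do not depend on $t$ or on the volatility. At each date $\tau\ge L$ the procedure has four steps.

*Testing homogeneity.* The length $L$ is accepted. A length $m$ with $L<m\le\tau/2$ is accepted if, for all $l$ with $L<l\le m$,
$$F_{l,m}(\tau)\le\mu_l+\beta(l/m)^{1/4}, \tag{3.3}$$
$$|\tilde f_{l/2}(\tau)-\tilde f_l(\tau)|\le6w_l. \tag{3.4}$$

*Selection.* Let $\hat m_\tau$ be the largest accepted length, even if some shorter lengths were rejected. Put $g_\tau=\tilde f_{\hat m_\tau}(\tau)$.

*Safeguard.* Call $\tau$ *exceptional* if there are a length $n\le\tau/2$ and a closed interval $A\subset\mathbb R$ of length $20h_n$ such that
$$\#\{t\in(\tau-n,\tau]:g_t\notin A\}\le\beta n\quad\text{and}\quad\operatorname{dist}(g_\tau,A)>20h_n. \tag{3.5}$$

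*Estimate.* If $\tau$ is not exceptional, put $\hat f_\tau=g_\tau$. Otherwise put $\hat f_\tau=\tilde f_{\check m}(\tau)$, where $\check m$ is the largest $m\le\tau$ such that (3.4) holds for all $L<l\le m$.

The fallback in the last step is the usual Lepski rule with iterated logarithm thresholds. It is used when $g_\tau$ disagrees with nearly all recent values $g_t$. The estimate depends only on $\alpha$ and $R_1,\ldots,R_\tau$.

**4. Theoretical properties.** All results in this section are nonasymptotic and require no bounds on the volatility.

4.1. *Accuracy at a typical date.* The main result removes the price of adaptation for exogenous volatility.

THEOREM 4.1. *For every exogenous volatility and every $T\ge L$,*
$$\frac1T\sum_{\tau=L}^T\mathbf P\big(|\hat f_\tau-f_\tau|>45\,r_\tau\big)\le\alpha .$$

REMARK 4.1. Suppose that the volatility is exogenous and piecewise constant, and that $n_\tau\ge L$ observations have been made since the last change. Then $r_\tau\le\sqrt{2L/n_\tau}$. This is the order of the $(1-\alpha)$-quantile of the error when the change points are known. No condition on their number, spacing or size is needed.

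Under feedback the conclusion persists for a limited number of accuracy levels.

THEOREM 4.2. *Let $\mathcal A\subset(0,\infty)$ be a nonrandom set with at most $1/\alpha$ elements. For an arbitrary volatility and every $T\ge L$,*
$$\frac1T\sum_{\tau=L}^T\mathbf P\big(r_\tau\le a\text{ and }|\hat f_\tau-f_\tau|>45\,a\text{ for some }a\in\mathcal A\big)\le\alpha .$$

The set $\mathcal A$ does not enter the procedure. Taking a geometric progression with ratio 2 gives the bound $90r_\tau$ whenever $r_\tau$ lies in a given range whose endpoints differ by a factor $2^{\lfloor1/\alpha\rfloor}$. The location of this range may be unknown and may depend on $T$.

REMARK 4.2. Mercurio and Spokoiny work with $\theta_t=C_\gamma\sigma_t^\gamma$. For an interval $I$ ending at $\tau$ they put $\Delta_I=\sup_I|\theta_t-\theta_\tau|$ and $v_I^2=s_\gamma^2|I|^{-2}\sum_I\theta_t^2$, where $C_\gamma,s_\gamma$ are constants. Their "good" intervals satisfy $\Delta_I\le Dv_I$.

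Fix $D$ and a length $|I|\ge C(D^2+L)$. In this remark, $C,C',C''$ depend only on $\gamma$. For a good interval, the inequality $v_I\le s_\gamma(\theta_\tau+\Delta_I)|I|^{-1/2}$ yields $\Delta_I\le\theta_\tau/3$. It follows that $v_I\asymp\theta_\tau|I|^{-1/2}$ and $r_\tau\le a:=C'(D+\sqrt L)|I|^{-1/2}$. By Theorem 4.2 with $\mathcal A=\{a\}$, the probability that $I$ is good and
$$|C_\gamma e^{\gamma\hat f_\tau}-\theta_\tau|>C''\big(D+\sqrt{\log(1/\alpha)}\big)v_I$$
is at most $\alpha$ on average over dates. This is the bound of their theorem with a value of $\lambda$ that does not depend on $|I|$.

4.2. *Accuracy at every date.* The dates and processes left out by the preceding theorems cost at most an iterated logarithm.

THEOREM 4.3. *For an arbitrary volatility and every $\tau\ge L$, with probability at least $1-\alpha$,*
$$|\hat f_\tau-f_\tau|\le45\min_{n\le\tau}\max\{\Delta_n(\tau),h_n\}.$$

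REMARK 4.3. For fixed $\alpha$ we have $h_n\asymp\sqrt{(\log\log n)/n}$, so the bound is at most $C(\alpha)\sqrt{\log\log\tau}\;r_\tau$. The dependence on $\alpha$ is worse than in Mazzetto and Upfal (2023) by a factor of order $\alpha^{-1/2}$ in the stochastic term.

**5. The price of feedback.** Theorem 4.1 is false for predictable volatility, whatever the procedure. In this section $\alpha$ is fixed and enters only through the definition (3.2) of $r_\tau$.

THEOREM 5.1. *There is an absolute constant $c>0$ with the following property. Let $\delta\in(0,1)$, let $K\ge K_0(\alpha,\delta)$ be an integer, and let $T\ge K^{4K}$. There is a set $\mathcal A$ of $K$ positive numbers such that, for any estimates $f^*_\tau=f^*_\tau(R_1,\ldots,R_\tau)$, some predictable volatility with $0.9\le\sigma_t^2\le1.1$ satisfies*
$$\frac1T\sum_{\tau=L}^T\mathbf P\Big(r_\tau\le a\text{ and }|f_\tau^*-f_\tau|\ge c\sqrt{\frac{\delta\log K}{L}}\;a\text{ for some }a\in\mathcal A\Big)\ge1-\delta .$$
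*In particular, for all sufficiently large $T$ and any such estimates, some predictable volatility satisfies*
$$\frac1T\sum_{\tau=L}^T\mathbf P\Big(|f_\tau^*-f_\tau|\ge\frac c2\sqrt{\frac{\delta\log\log T}{L}}\;r_\tau\Big)\ge1-\delta .$$

The second assertion matches Theorem 4.3. The first matches Theorem 4.2, because running our procedure with $1/K$ in place of $\alpha$ gives $v_m\asymp\sqrt{(\log K)/m}$. The processes in Theorem 5.1 satisfy the model assumptions of Mercurio and Spokoiny, including boundedness.

We also record, by a standard argument, that the average over dates cannot be dropped from Theorem 4.1.

PROPOSITION 5.2. *There is an absolute constant $c'>0$ such that, for all sufficiently large $T$ and every estimate $f_T^*$, some deterministic volatility satisfies*
$$\mathbf P\big(|f^*_T-f_T|\ge c'\sqrt{(\log\log T)/L}\;r_T\big)\ge1/2 .$$

**6. Conclusions and outlook.** At the worst date, exogenous and predictable volatility are equally hard to estimate: both cost a factor of order $\sqrt{\log\log T}$. At a typical date, the first costs a constant and the second still costs $\sqrt{\log\log T}$. The reason is that exogenous inhomogeneity can only increase the mean of $\chi(Z_l)$, so inhomogeneity that occurs often leaves a detectable trace. Feedback can erase that trace.

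Our constants were chosen to keep the proofs short, and practical use would require calibration by simulation. We have also not treated an unknown innovation law, under which the centering constants $\mu_l$ would have to be estimated.

**7. Proofs.** We extend $(\varepsilon_t)$ to an i.i.d. sequence indexed by all integers, so that $\bar\varepsilon_l(t)$ and $\zeta_l(t)$ are always defined. Put $q=2^{-1/4}$.

*Some properties of the noise.*

LEMMA 7.1. *Let $X=m^{-1}\sum_{i=1}^m\pm\varepsilon_i$ with fixed signs, and let $L\le x\le m$ and $y\ge0$. Then*
$$\mathbf E\exp\big(\tfrac12\sqrt{xm}\,|X|\big)\le2e^{3x/4},\qquad \mathbf P\big(|X|>(4+y)\sqrt{x/m}\big)\le e^{-x-xy/2}.$$

PROOF. Apply (2.1) with $h=\pm\frac12\sqrt{x/m}$. Then use Markov's inequality and $2e^{-x/4}\le1$. □

Taking $x=L$ and integrating the tail gives
$$\mathbf P(|\zeta_l(t)|>4)\le e^{-L},\qquad\mu_l\le e^{-L},\qquad\mathbf E\chi(\zeta_l(t))^2\le e^{-L}. \tag{7.1}$$
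Taking $x=L_l$ and using (3.1), we see that the event
$$\mathcal E_\tau=\{|\bar\varepsilon_l(\tau)|\le4w_l\text{ for all }l,\ \ v_l|\zeta_l(\tau)|\le4w_l\text{ for all }l>L\}$$
has probability at least $1-4e^{-L}$.

The variables $\zeta_l(t)$ and $\zeta_l(t')$ are independent when $|t-t'|\ge l$. Hence, if each $U_t$ is a nonrandom function of $\zeta_l(t)$,
$$\operatorname{Var}\Big(\frac1m\sum_{\tau-m<t\le\tau}U_t\Big)\le\frac{2l}m\max_t\operatorname{Var}U_t. \tag{7.2}$$

LEMMA 7.2. *For each $m$ and $\tau$ there is an event $\Omega_m(\tau)$, determined by the $\varepsilon_t$ with $\tau-2m<t\le\tau$, with the following properties.*

(i) $\mathbf P(\Omega_m(\tau)^c)\le120e^{-L}\beta^{-2}\le\beta^5$.

(ii) *On $\Omega_m(\tau)$, if $2m\le\tau$ and $f$ stays within $v_m$ of some number on $(\tau-2m,\tau]$, then $\hat m_\tau\ge m$.*

PROOF. For $L<l\le m$ put
$$U_{l,t}=\chi(\zeta_l(t))+\sqrt{l/m}\;\mathbf 1(|\zeta_l(t)|>4).$$
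Let $\Omega_m(\tau)$ be the event that, for all these $l$, we have $v_l|\zeta_l(\tau)|\le4w_l$ and the average of $U_{l,t}$ over $(\tau-m,\tau]$ is at most $\mu_l+\beta(l/m)^{1/4}$.

By (7.1), $\mathbf EU_{l,t}\le\mu_l+\frac\beta2(l/m)^{1/4}$ and $\operatorname{Var}U_{l,t}\le4e^{-L}$. By (7.2) and Chebyshev's inequality, the condition on the average fails with probability at most $32e^{-L}\beta^{-2}(l/m)^{1/2}$. The conditions on $\zeta_l(\tau)$ fail with total probability at most $2e^{-L}$. Summing over $l$ proves (i).

Under the assumptions of (ii), $|b_l(t)|\le v_m/v_l=\sqrt{l/m}\le1$ for $t\in(\tau-m,\tau]$. Therefore $\chi(Z_l(t))\le U_{l,t}$, which gives (3.3). Also $v_l|Z_l(\tau)|\le v_m+4w_l\le6w_l$, which is (3.4). □

Two further bounds will be used repeatedly. By (3.4) and (3.1),
$$|g_\tau-\tilde f_n(\tau)|\le6\sum_{l>n}w_l\le18w_n\qquad\text{if }n\le\hat m_\tau. \tag{7.3}$$
With $n=L$ this gives
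$$|g_\tau-f_\tau|\le\Delta_L(\tau)+22\qquad\text{on }\mathcal E_\tau. \tag{7.4}$$

*Counting dates.* The next three lemmas are deterministic. The first is the classical one-sided maximal inequality, and the second is a covering lemma of Vitali type.

LEMMA 7.3. *Let $(x_t)$ be a finite nonnegative sequence and let $y>0$. At most $y^{-1}\sum_tx_t$ indices are right endpoints of intervals on which the average of $x$ is at least $y$.*

PROOF. Take the last such index together with its interval, and repeat among the indices to the left of that interval. The chosen intervals are disjoint and cover all the indices in question. Each has length at most $y^{-1}$ times the sum of $x$ over it. □

LEMMA 7.4. *Let $E\subset[1,T]$. For each $\tau\in E$ let $n_\tau\le\tau$ be a power of two, and put $I_\tau=(\tau-n_\tau,\tau]$. There is a subset $E'\subset E$ with $\sum_{\tau\in E'}n_\tau\le2T$ such that each $t\in E$ belongs to $I_\tau$ for some $\tau\in E'$ with $n_\tau\ge n_t$.*

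PROOF. Examine the dates of $E$ in order of decreasing $n_\tau$, taking later dates first in case of ties. Select a date if it lies in no interval selected before. The selected dates form $E'$, and the covering property is immediate. Selected intervals of equal length are disjoint.

Suppose a selected $I_\tau$ meets a previously selected $I_{\tau'}$. Then $n_{\tau'}\ge2n_\tau$. Since $\tau\notin I_{\tau'}$, we also have $\tau'<\tau$ and $\tau'\in I_\tau$. Call the largest such $\tau'$ the predecessor of $\tau$.

Two dates cannot have the same predecessor $\tau'$. Indeed, suppose that $\tau_1$ and $\tau_2$ do, with $\tau_1$ selected first. Since $\tau_2>\tau'$ and $\tau_2\notin I_{\tau_1}\supset[\tau',\tau_1]$, we have $\tau_2>\tau_1$. Then $\tau_1\in I_{\tau_2}$, which contradicts the maximality of $\tau'$.

Thus $E'$ splits into chains along which the lengths decrease by a factor of at least two. The first interval of a chain meets no interval selected before it. These first intervals are therefore disjoint, and their total length is at most $T$. □

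LEMMA 7.5. *For any data, at most $8\beta T$ of the dates up to $T$ are exceptional.*

PROOF. For each exceptional $t\le T$, choose $n_t$ and $A_t$ as in (3.5), and apply Lemma 7.4. Fix a selected $\tau$, write $n=n_\tau$, and put $O=\{u\in I_\tau:g_u\notin A_\tau\}$. Then $|O|\le\beta n$. Consider an exceptional $t\in I_\tau$ with $n_t\le n$ and $t-(\tau-n)>2\beta n$.

If $A_t$ meets $A_\tau$, every point of $A_\tau$ is within $20h_n\le20h_{n_t}$ of $A_t$. Hence $t\in O$.

Otherwise, let $D=I_t\cap I_\tau$. This interval ends at $t$ and has length at least $2\beta n_t$. All but $\beta n_t$ of its points $u$ satisfy $g_u\in A_t$, and hence belong to $O$.

In both cases $t$ is the right endpoint of an interval at least half of which lies in $O$. By Lemma 7.3 there are at most $2\beta n$ such dates. Together with the first $2\beta n$ dates of $I_\tau$, this makes at most $4\beta n$. Summation over the selected $\tau$ completes the proof. □

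*From accuracy levels to lengths.* For $0<a\le1/2$, let $m(a)$ be the largest $m$ with $v_m>a$. Then $v_{m(a)}\le\sqrt2a$. If $r_\tau\le a$, the minimizer in (3.2) is at least $2m(a)$. Therefore
$$r_\tau\le a\le\tfrac12\quad\Longrightarrow\quad2m(a)\le\tau\ \text{ and }\ \Delta_{2m(a)}(\tau)\le v_{m(a)}. \tag{7.5}$$
Larger levels are handled by (7.4). Since $\Delta_L(\tau)\le r_\tau$,
$$r_\tau\le a,\ a>\tfrac12\quad\Longrightarrow\quad|g_\tau-f_\tau|\le45a\ \text{ on }\mathcal E_\tau. \tag{7.6}$$

PROOF OF THEOREM 4.1. By conditioning on the volatility we may assume that $f$ is deterministic. Call a length $l$ with $L<l\le t$ *strong* at $t$ if $|b_l(t)|\ge11$. Let $l_t$ be the smallest strong length at $t$, with $l_t=\infty$ if there is none. Let $G_{l,m}(\tau)$ be the fraction of dates in $(\tau-m,\tau]$ at which $l$ is strong. All these quantities are nonrandom. We shall show that $\hat m_\tau<l_\tau$ at most dates.

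*Step 1: a lower bound for $F_{l,m}$.* Put $\chi'(z)=\operatorname{sign}(z)\mathbf 1(|z|>5)$, and define
$$V_{l,t}=\begin{cases}2\cdot\mathbf 1(|\zeta_l(t)|\le4),&\text{if $l$ is strong at $t$},\\[2pt] \chi(\zeta_l(t))+b_l(t)\chi'(\zeta_l(t)),&\text{otherwise.}\end{cases}$$
Then $\chi(Z_l(t))\ge V_{l,t}$. In the first case this follows from the triangle inequality, and in the second from the convexity of $\chi$.

In the first case $\mathbf EV_{l,t}\ge\mu_l+1$ by (7.1). In the second case $\mathbf EV_{l,t}=\mu_l$, because exchanging the two halves of the window shows that $\zeta_l(t)$ is symmetric. In both cases (7.1) gives $\operatorname{Var}V_{l,t}\le144e^{-L}$. By (7.2) and Chebyshev's inequality, for $y>0$ and $L<l\le m\le\tau/2$,
$$\mathbf P\big(F_{l,m}(\tau)<\mu_l+G_{l,m}(\tau)-y(l/m)^{1/4}\big)\le288e^{-L}y^{-2}(l/m)^{1/2}.$$

Let $\Gamma_\tau$ be the event that
$$F_{l,m}(\tau)\ge\mu_l+G_{l,m}(\tau)-\beta(1+d)(l/m)^{1/4}$$
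for all integers $d\ge0$ with $m=2^dl_\tau\le\tau/2$ and all $L<l\le m$. Summing over $l$ and $d$ gives
$$\mathbf P(\Gamma_\tau^c)\le1700e^{-L}\beta^{-2}\le\beta .$$

*Step 2: the selected interval is rarely too long.* Let $E_d$ be the random set of dates $\tau\le T$ at which $\Gamma_\tau$ holds and $\hat m_\tau=2^dl_\tau$. For $\tau\in E_d$, the test (3.3) gives
$$G_{l,\hat m_\tau}(\tau)\le\beta(2+d)(l/\hat m_\tau)^{1/4},\qquad L<l\le\hat m_\tau .$$

Apply Lemma 7.4 to $E_d$ with $n_\tau=\hat m_\tau$, and fix a selected $\tau$. If $t\in E_d\cap I_\tau$ and $\hat m_t\le\hat m_\tau$, then the length $l_t\le2^{-d}\hat m_\tau$ is strong at $t$. The number of such $t$ is therefore at most
$$\hat m_\tau\sum_{L<l\le2^{-d}\hat m_\tau}G_{l,\hat m_\tau}(\tau)\le\hat m_\tau\,\frac{\beta(2+d)q^d}{1-q}.$$
Consequently, for every realization,
$$\sum_{d\ge0}|E_d|\le\frac{2\beta T}{1-q}\sum_{d\ge0}(2+d)q^d\le576\beta T. \tag{7.7}$$

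*Step 3: the error at the other dates.* Dates with $r_\tau>1/2$ are covered by (7.6). For $r_\tau\le1/2$ put $m=m(r_\tau)$, which is nonrandom. Lemma 7.1, applied to the length $2^km$ with $x=2^kL$, shows that
$$\sup_{l\ge m}|\bar\varepsilon_l(\tau)|\le4v_m$$
with probability at least $1-2e^{-L}$. Suppose that this inequality holds, that $\Omega_m(\tau)$ and $\Gamma_\tau$ occur, and that $\tau\notin\bigcup_dE_d$. By (7.5) and Lemma 7.2, $m\le\hat m_\tau<l_\tau$. Hence
$$|g_\tau-f_\tau|\le\Delta_m(\tau)+\sum_{m<l\le\hat m_\tau}v_l|b_l(\tau)|+4v_m\le\Big(5+\frac{11}{\sqrt2-1}\Big)v_m\le45r_\tau .$$

At each date, the noise events that we excluded have total probability at most $2\beta$. The set $\bigcup_dE_d$ is controlled by (7.7), and $\hat f_\tau=g_\tau$ outside the set counted in Lemma 7.5. The expected number of dates at which the asserted bound fails is thus at most $(2+576+8)\beta T\le\alpha T$. □

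PROOF OF THEOREM 4.2. Let $\mathcal K=\{m(a):a\in\mathcal A,\ a\le1/2\}$, so that $|\mathcal K|\le1/\beta$. For $i\ge1$, let $E_i$ now denote the set of dates $\tau\le T$ such that
$$\chi(Z_l(\tau))>2^{i/4}\quad\text{for some }l\in2^i\mathcal K\text{ with }l\le\hat m_\tau .$$

Apply Lemma 7.4 to $E_i$ with $n_\tau=\hat m_\tau$, and fix a selected $\tau$. By (3.3) and (7.1), the number of $t\in E_i\cap I_\tau$ with $\hat m_t\le\hat m_\tau$ is at most
$$q^i\hat m_\tau\sum_{l\in2^i\mathcal K,\ l\le\hat m_\tau}F_{l,\hat m_\tau}(\tau)\le q^i\hat m_\tau\Big(|\mathcal K|e^{-L}+\frac\beta{1-q}\Big)\le7\beta q^i\hat m_\tau .$$
It follows that $\sum_{i\ge1}|E_i|\le75\beta T$ for every realization.

Fix $\tau$. With probability at least $1-\beta$, the event $\mathcal E_\tau$ occurs and, for all $m\in\mathcal K$, so do $\Omega_m(\tau)$ and $\{|\bar\varepsilon_m(\tau)|\le4v_m\}$. Assume this, and let $\tau\notin\bigcup_iE_i$. Take $a\in\mathcal A$ with $r_\tau\le a$. If $a>1/2$, use (7.6). Otherwise put $m=m(a)$. By (7.5) and Lemma 7.2 we have $\hat m_\tau\ge m$, and so
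$$|g_\tau-f_\tau|\le|\tilde f_m(\tau)-f_\tau|+\sum_{m<l\le\hat m_\tau}v_l|Z_l(\tau)|\le5v_m+v_m\sum_{i\ge1}2^{-i/2}(5+2^{i/4}).$$
The right-hand side is at most $23v_m\le45a$. With Lemma 7.5, the expected number of failures is at most $(75+1+8)\beta T\le\alpha T$. □

PROOF OF THEOREM 4.3. Denote the minimum in the theorem by $\varrho$, and let it be attained at $n^*$.

*Step 1: on a homogeneous interval, most values $g_t$ are accurate.* Fix $n\le\tau/2$ with $h_n\le1$. Let $m$ be the largest length with $v_m\ge h_n$. Then $v_m\le\sqrt2h_n$ and $2m\le n$. Define
$$W_u=\mathbf 1(\Omega_m(u)^c)+\big(|\bar\varepsilon_m(u)|/v_m-4\big)_+ .$$
By Lemmas 7.2(i) and 7.1, each of the two summands $X$ satisfies $\mathbf Ee^{LX/2}\le1+\beta$. The Cauchy–Schwarz inequality gives $\mathbf Ee^{LW_u/4}\le1+\beta$.

Let $S_n$ be the sum of $W_u$ over $(\tau-2n,\tau]$. Following Hoeffding (1963), split this sum into the $2m$ residue classes modulo $2m$. Each class consists of $n/m$ independent terms. By Hölder's inequality, $\mathbf Ee^{LS_n/(8m)}\le(1+\beta)^{n/m}$. Hence
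$$\mathbf P(S_n>\beta n)\le\exp\Big(-\frac{\beta n}m\Big(\frac L8-1\Big)\Big)\le\exp\Big(-\frac{\beta nv_m^2}{16}\Big)\le e^{-L_n}.$$
From now on assume that $\mathcal E_\tau$ occurs and that $S_n\le\beta n$ for all such $n$. This has probability at least $1-6e^{-L}\ge1-\alpha$.

Let $t\in(\tau-n,\tau]$. If $|\bar\varepsilon_l(t)|>5v_m$ for some length $l\in[m,n]$, then the second summand of $W_u$ has average greater than 1 over $u=t,t-m,\ldots,t-l+m$. Apply Lemma 7.3 in each residue class modulo $m$. It shows that, for all but $S_n\le\beta n$ dates $t\in(\tau-n,\tau]$,
$$\Omega_m(t)\text{ occurs}\quad\text{and}\quad\max_{m\le l\le n}|\bar\varepsilon_l(t)|\le5v_m .$$
Suppose in addition that $\Delta_{2n}(\tau)\le h_n$. At each of these dates, Lemma 7.2 gives $\hat m_t\ge m$. Comparing $g_t$ with $\tilde f_{\min(\hat m_t,n)}(t)$ and using (7.3), we obtain
$$|g_t-f_\tau|\le18w_n+h_n+5v_m\le10h_n. \tag{7.8}$$

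*Step 2: $\tau$ is not exceptional.* If $\varrho\ge1/2$, the assertion follows from (7.4). Otherwise let $n$ be the largest length with $h_n>\varrho$, which exists because $h_L>1$. Then $h_n\le\sqrt2\varrho<1$ and $2n\le n^*\le\tau$. Thus $\Delta_{2n}(\tau)\le\varrho<h_n$.

By (7.8), the interval $A=[f_\tau-10h_n,f_\tau+10h_n]$ satisfies the first condition in (3.5). The second condition must therefore fail, and $|g_\tau-f_\tau|\le30h_n\le45\varrho$.

*Step 3: $\tau$ is exceptional.* If $\check m\ge n^*$, the argument for (7.3) gives
$$|\hat f_\tau-f_\tau|\le\Delta_{n^*}(\tau)+22w_{n^*}\le45\varrho .$$
If $\check m<n^*$, then (3.4) fails at $l=2\check m\le n^*$. On $\mathcal E_\tau$ this implies $\Delta_{n^*}(\tau)>2w_{2\check m}\ge\sqrt2w_{\check m}$. Hence $|\hat f_\tau-f_\tau|\le\Delta_{n^*}(\tau)+4w_{\check m}\le4\varrho$. □

PROOF OF THEOREM 5.1. Throughout, $K$ is sufficiently large in terms of $\alpha$ and $\delta$. For $j=1,\ldots,K$ put
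$$N_j=K^{K-j}\lceil\sqrt T\rceil,\qquad d_j=\sqrt{\kappa/N_j},\qquad\kappa=\frac{\log K}{8C_1},$$
where $C_1\ge1$ is the absolute constant in (7.10) below. Since $T\ge K^{4K}$, we have $\sqrt T\le N_j\le T^{3/4}$. Consequently,
$$d_K^2\le d_1,\qquad\sum_{i<j}d_i\le2K^{-1/2}d_j,\qquad\sum_{i\le K}d_i\le2d_K\le0.1 .$$

*Step 1: the construction.* For each $j$, divide time into consecutive blocks of length $N_j$, called blocks of level $j$. These partitions are nested. Mark each block of each level with probability $\eta=K^{-1/2}$, independently of the other marks and of $(\xi_t)$. Let $J_t$ be the smallest level at which the block containing $t$ is marked, and put $J_t=K+1$ if there is none. The law of $J_t$ does not depend on $t$, and $\mathbf P(J_t=K+1)\le e^{-\sqrt K}$.

We define the volatility recursively. Once the joint law of the marks and of $R_{<t}=(R_1,\ldots,R_{t-1})$ has been defined, put
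$$\pi_i(t)=\mathbf P(J_t=i\mid J_t\ge i,\ R_{<t}),$$
$$\sigma_t^2=1+\sum_{i=1}^Kd_i\,\mathbf 1(J_t\ge i)\,\{\mathbf 1(J_t=i)-\pi_i(t)\}. \tag{7.9}$$
Bayes' formula expresses $\pi_i(t)$ as a ratio of finite sums of positive densities, so it is a fixed Borel function of $R_{<t}$. For each configuration of the marks, (7.9) is therefore a predictable volatility with $|\sigma_t^2-1|\le2d_K\le0.1$. It suffices to prove the lower bound on average over the marks, and $\mathbf P$ now includes this average.

*Step 2: the marks remain hidden.* Fix a block $B=(t_0,t_0+N_j]$ of level $j$. The events $H_1=\{J_t=j\}$ and $H_0=\{J_t>j\}$ are the same for all $t\in B$. For $k=0,1$, let $p_{k,t}$ be the density of $R_t$ given $H_k$ and $R_{<t}$. Write $\varphi_s$ for the $\mathcal N(0,s)$ density.

Under $H_1$ the variance equals
$$s_t=1+d_j-\sum_{i\le j}d_i\pi_i(t),$$
so $p_{1,t}=\varphi_{s_t}$. Each term of (7.9) with $i>j$ vanishes outside $H_0$ and has mean zero given $R_{<t}$. Hence
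$$\mathbf E(\sigma_t^2\mid H_0,R_{<t})=s_t-d_j .$$
Thus $p_{0,t}$ is a mixture of densities $\varphi_s$ in which $s-s_t$ has mean $-d_j$ and $|s-s_t|\le4d_K$.

For $s\in[0.9,1.1]$ there is an absolute constant $C$ such that
$$|\partial_s\varphi_s(x)|+|\partial_s^2\varphi_s(x)|\le C(1+x^4)e^{-x^2/2.2},\qquad\varphi_s(x)\ge C^{-1}e^{-x^2/1.8}.$$
A Taylor expansion at $s_t$, together with $d_K^2\le d_j$, gives
$$|p_{0,t}(x)-p_{1,t}(x)|\le9Cd_j(1+x^4)e^{-x^2/2.2}.$$
Since $2/2.2>1/1.8$, there is an absolute constant $C_1\ge1$ with
$$1\le\int\frac{p_{1,t}^2}{p_{0,t}}=1+\int\frac{(p_{1,t}-p_{0,t})^2}{p_{0,t}}\le1+C_1d_j^2. \tag{7.10}$$

The mark of $B$ is independent of the collection formed by the other marks and $R_1,\ldots,R_{t_0}$. The posterior odds of $H_1$ against $H_0$, given $R_1,\ldots,R_t$, therefore equal $\eta(1-\eta)^{-1}\Lambda_t$, where
$$\Lambda_t=\prod_{t_0<u\le t}\frac{p_{1,u}(R_u)}{p_{0,u}(R_u)},\qquad t_0\le t\le t_0+N_j .$$
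By (7.10), under $\mathbf P(\cdot\mid H_1)$ the process $\Lambda_t$ is a submartingale with final expectation at most $e^{C_1\kappa}=K^{1/8}$. By Doob's inequality, $\max_t\Lambda_t\le K^{1/4}$ with conditional probability at least $1-K^{-1/8}$. In that case, for all $t\in B$,
$$\pi_j(t)\le2K^{-1/4},\qquad\mathbf P(J_t=j\mid R_1,\ldots,R_t)\le2K^{-1/4}. \tag{7.11}$$

*Step 3: the oracle is accurate.* Suppose that $H_1$ and (7.11) hold. Then throughout $B$,
$$|\sigma_t^2-1-d_j|\le4K^{-1/4}d_j\le N_j^{-1/2}.$$
With $\phi_j=\frac12\log(1+d_j)$, it follows that $|f_t-\phi_j|\le N_j^{-1/2}$ on $B$.

Let $\tau\in B$ satisfy $\tau-t_0>\delta N_j/4$. The largest $m\in\mathcal M$ with $m\le\tau-t_0$ exists and exceeds $\delta N_j/8$. Using it in (3.2) gives
$$r_\tau\le a_j:=4\sqrt{L/(\delta N_j)}.$$
We take $\mathcal A=\{a_1,\ldots,a_K\}$.

*Step 4: no estimate is comparably accurate.* Let $J^*_\tau$ be the index of the point $\phi_i$ nearest to $f_\tau^*$, with ties broken in a fixed way. The ratio of consecutive $d_i$ is $\sqrt K$, so $|\phi_i-\phi_j|\ge2d_j/5$ for $i\ne j$. In the situation of Step 3, $J_\tau^*\ne j$ therefore implies
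$$|f^*_\tau-f_\tau|\ge\frac{d_j}5-N_j^{-1/2}\ge\frac{d_j}6=\frac1{24}\sqrt{\frac{\delta\kappa}L}\;a_j .$$

It remains to add up the excluded events. The probability that $J_\tau=K+1$, or that (7.11) fails in the block of level $J_\tau$ containing $\tau$, is at most $e^{-\sqrt K}+K^{-1/8}$. If (7.11) holds and $J_\tau^*=J_\tau$, the estimate has correctly guessed a value of posterior probability at most $2K^{-1/4}$. By conditioning on $R_1,\ldots,R_\tau$, this happens with probability at most $2K^{-1/4}$. These three terms sum to at most $\delta/2$.

For each $j$, at most $\delta T/2$ of the dates up to $T$ lie among the first $\delta N_j/4$ points of a block of level $j$. Since the law of $J_\tau$ does not depend on $\tau$, such dates contribute at most another $\delta/2$ to the average probability. They include all dates $\tau<L$ with $J_\tau\le K$. This proves the first assertion with $c=1/(24\sqrt{8C_1})$.

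For the second assertion take $K=\lfloor\log T/(4\log\log T)\rfloor$. For large $T$ this satisfies $K^{4K}\le T$ and $\log K\ge\frac14\log\log T$. □

PROOF OF PROPOSITION 5.2. Use the last choice of $K$ and the notation of the preceding proof. Let $\mathbf P_0$ correspond to $\sigma_t\equiv1$. Let $\mathbf P_j$ correspond to $\sigma_t^2=1+d_j$ on $(T-N_j,T]$ and $\sigma_t=1$ before. Then
$$\mathbf E_0(d\mathbf P_j/d\mathbf P_0)^2=(1-d_j^2)^{-N_j/2}\le e^\kappa\le K^{1/8}.$$
For some $j$ we have $\mathbf P_0(J_T^*=j)\le1/K$. The Cauchy–Schwarz inequality then gives $\mathbf P_j(J_T^*=j)\le K^{-7/16}\le1/2$. Under $\mathbf P_j$ we have $r_T\le\sqrt{2L/N_j}$, while $J_T^*\ne j$ implies $|f^*_T-f_T|\ge d_j/5=\sqrt{\kappa/N_j}/5$. Since $\kappa\asymp\log\log T$, the assertion follows. □
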